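# A Short Proof That Flatness Gives Local Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat minima are widely expected to resist small input perturbations. Walter et al. (2026) quantify this with a bound on the increase of the cross-entropy loss and a robustness radius derived from it. Their argument uses an orthogonal perturbation of the weights, a third-derivative tensor, and Cardano's formula. We replace it by a two-line estimate of a weighted average, which holds at all weights and implies their loss bound as printed. Their radius cannot be proved as printed, since Opazo (2026) has refuted it. The repair proposed there, however, no longer involves flatness. We show that the original hypotheses do give an explicit radius in terms of relative sharpness, by means of one further elementary inequality. This radius grows as sharpness falls, and under logit scaling it saturates at the Lipschitz margin radius. Two examples show why the printed formulas have to change.

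## 1 Introduction

Small changes to an input can alter the prediction of a neural network (Szegedy et al., 2014). Flatness of the loss surface has often been proposed as a protection. But flatness is measured in the weights while an attack acts on the input, so any guarantee has to connect the two.

Walter et al. (2026) do this by rewriting the attack as a change of the last-layer weights and expanding the loss in those weights. There is a shorter route. Suppose the model outputs probabilities $p$ at $x$, and that moving to $\xi$ adds a vector $u$ to the logits. If no logit gains more than $b$ on that of the label $y$, then

$$
e^{\ell(f(\xi),y)-\ell(f(x),y)}=\sum_j p_j\,e^{u_j-u_y}\le p_y+(1-p_y)\,e^{b}.
$$

It remains to bound $1-p_y$ by sharpness. This is impossible for an arbitrary sample, because a model can be flat and confidently wrong. We show that it is possible on average at a minimum of the training loss.

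The main result of Walter et al. has two parts, a loss bound and a radius. The second is false as printed, so for that part we prove a corrected statement. Our contributions are the following.

(i) We prove in two lines a loss bound that holds at all weights. It yields the printed loss bound under weaker hypotheses (Proposition 3, Corollary 4).

(ii) We prove a corrected radius in terms of relative sharpness, without adding any hypothesis (Lemma 2, Proposition 5).

(iii) We recover the quadratic-plus-cubic form of the original bound at all weights, and show that its cubic coefficient must then be changed (Proposition 6, Section 6). Parts (i) and (ii) do not depend on this.

## 2 Related Work

**Flatness and robustness.** Wu et al. (2020) and Stutz et al. (2021) link flat weight landscapes to robust generalization. Petzka et al. (2021) introduced relative flatness, together with the device of moving a feature perturbation into the weights. Walter et al. (2024, 2026) applied it to adversarial examples. We use their definitions and rederive their formula for the Hessian trace.

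The closest later work is Opazo (2026). It observes that the hypothesis of the printed loss bound is never met at finite weights, and it gives a counterexample to the printed radius. It also proves a valid quadratic bound from a uniform Hessian estimate and Taylor's theorem. That bound depends on each sample's gradient and contains no sharpness term. We take from this work the row diameter $D$ and the idea of our first example. Our loss bound needs neither the Hessian estimate nor Taylor's theorem, and our radius restores the role of sharpness.

**Certificates and confidence.** Bounding a monotone loss by its value at worst-case logit differences is standard in certified training (Wong & Kolter, 2018), and Proposition 3 is an instance of that idea. Radii given by a margin divided by a Lipschitz constant appear in Hein & Andriushchenko (2017) and Tsuzuku et al. (2018). The comparison of $1-\max_jp_j$ with $1-\sum_jp_j^2$ goes back to Cover & Hart (1967). Stationarity under logit scaling is the optimality condition of temperature scaling (Guo et al., 2017). Controlling a third derivative by a second, as in Proposition 6, follows Bach (2010). We are not aware of an earlier use of these ideas to obtain Lemma 2 or Proposition 5.

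## 3 Preliminaries

We consider models $f(x)=\operatorname{softmax}(\mathbf w\phi(x))$ with $k\ge2$ classes. The feature extractor $\phi:\mathcal X\to\mathbb R^m$ is $L$-Lipschitz in the Euclidean norm, with $L>0$, and $\mathbf w\in\mathbb R^{k\times m}$ has rows $w_1,\dots,w_k$. For a sample $(x,y)$ we write

$$
z=\mathbf w\phi(x),\qquad p=f(x),\qquad \ell=\ell(f(x),y)=-\log p_y,\qquad q=1-p_y .
$$

A dataset $S$ has $n$ samples and average loss $\ell_S$. Every sample satisfies $\|\phi(x)\|\ge r>0$. We put

$$
D=\max_{i,j}\|w_i-w_j\|\le\sqrt2\,\|\mathbf w\|_F .
$$

If $D=0$, the model is constant and robust at every radius, so we assume $D>0$.

### 3.1 Robustness and Relative Sharpness

**Definition 1 (Loss-change robustness).** Let $B_\delta(x)=\{\xi\in\mathcal X:\|\xi-x\|\le\delta\}$. The model is *$(\delta,\epsilon)$-robust at $(x,y)$* if $\ell(f(\xi),y)-\ell(f(x),y)\le\epsilon$ for all $\xi\in B_\delta(x)$. It is *$(\delta,\epsilon)$-robust over $S$* if this holds at every sample of $S$.

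The *relative sharpness* at a sample is $\kappa_x=\|\mathbf w\|_F^2\operatorname{Tr}\nabla^2_{\mathbf w}\ell$, and $\kappa_S$ is its average over $S$. This is the normalization in Section 5 of Walter et al., where their bounds are derived. Their Section 4 has the prefactor $\|\mathbf w\|_2$ instead. Corollary 4 holds with either choice, and Proposition 5 depends only on the trace.

### 3.2 The Claims to Be Proved

Walter et al. additionally assume $\|x\|\le1$ on $\mathcal X$, which we will not need. Put

$$
C(\delta,\kappa)=\frac{\delta^2}{2r^2}L^2\kappa+\frac{\delta^3}{24r^3}kmL^6 .
$$

**Claim A (their Proposition 8).** If $\mathbf w$ is a minimum of the loss on $(x,y)$, then $\ell(f(\xi),y)-\ell(f(x),y)\le C(\delta,\kappa_x)$ for all $\xi\in B_\delta(x)$.

**Claim B (their Proposition 9).** If $\mathbf w$ is a minimum of $\ell_S$, then $f$ is $(\delta,\epsilon)$-robust over $S$, where $\delta$ is obtained by solving $C(\delta,\kappa_S)=\epsilon$.

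They summarize the solution as $\delta\propto\epsilon^{1/3}/(L\kappa_S^{1/3})+rkmL^2/\kappa_S$. They conclude that the radius grows as $\kappa_S$ falls and saturates at

$$
\delta_0=\frac rL\left(\frac{24\epsilon}{kmL^3}\right)^{1/3}.
$$

As Opazo (2026) showed, Claim A is vacuous, because the loss on one sample has no finite minimizer, and Claim B is false. A useful proof of Claim A must therefore cover weights that are not exact minima, and Claim B needs a different formula.

## 4 What Does Flatness Know About the Label?

Differentiating $\ell=\log\sum_je^{z_j}-z_y$ gives

$$
\nabla_{\mathbf w}\ell=(p-e_y)\phi(x)^\top,\qquad 
\frac{\partial^2\ell}{\partial w_{ja}^2}=p_j(1-p_j)\,\phi(x)_a^2 . \tag{1}
$$

Summing the second derivatives, we obtain

$$
\kappa_x=\|\mathbf w\|_F^2\,\|\phi(x)\|^2\,\tau,\qquad \tau=1-\sum_jp_j^2 . \tag{2}
$$

The label does not occur in (2), so sharpness alone cannot control $q$. The missing information is the derivative of the loss under rescaling of $\mathbf w$.

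**Lemma 2.** *For all weights and every sample,*

$$
q\le\bigl(1+D\|\phi(x)\|\bigr)\,\tau+\langle\mathbf w,\nabla_{\mathbf w}\ell\rangle .
$$

*If the sample is correctly classified, that is, $p_y=\max_jp_j$, then $q\le\tau\le2q$.*

The proof is in Appendix A.1. The last term enters with its sign. At a minimum of $\ell_S$ it therefore averages to zero, although no individual gradient vanishes.

## 5 From Relative Sharpness to a Robust Radius

We first bound the loss increase in terms of $q$, then invert that bound and insert Lemma 2. Complete proofs are in Appendix A.

**Controlling the loss.** On $B_\delta(x)$, a difference of two logits changes by at most $DL\delta$. The computation in the introduction then gives the following.

**Proposition 3.** *For all weights, every sample $(x,y)$, and all $\xi\in B_\delta(x)$,*

$$
\ell(f(\xi),y)-\ell(f(x),y)\le\log\bigl(1+q\,(e^{DL\delta}-1)\bigr). \tag{3}
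$$

Row $y$ of the gradient has norm at least $qr$, so a small gradient makes (3) small.

**Corollary 4.** *The conclusion of Claim A holds whenever*

$$
\|\nabla_{\mathbf w}\ell\|_F\,(e^{DL\delta}-1)\le r\,C(\delta,\kappa_x). \tag{4}
$$

*In particular, Claim A holds.*

Condition (4), unlike exact minimality, can be met. Suppose the margin $\gamma_x=z_y-\max_{j\ne y}z_j$ exceeds $DL\delta>0$, and replace $\mathbf w$ by $s\mathbf w$ with $s\to\infty$. The left side of (4) is $O(e^{-s(\gamma_x-DL\delta)})$, while the right side stays bounded away from zero.

**Controlling the radius.** Fix $\epsilon>0$ and define the decreasing function

$$
R(t)=\frac1{DL}\log\left(1+\frac{e^\epsilon-1}{t}\right),\qquad t>0 .
$$

By (3), the model is $(R(t),\epsilon)$-robust at every sample with $q\le t$. Averaging Lemma 2 supplies such a $t$.

**Proposition 5 (Corrected Claim B).** *Let $\mathbf w$ be a minimum of $\ell_S$, or more generally let $\langle\mathbf w,\nabla_{\mathbf w}\ell_S\rangle\le0$. Put*

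$$
\rho=\frac{1+Dr}{r^2\|\mathbf w\|_F^2}\,\kappa_S .
$$

*(a) The model is $(\delta,\epsilon)$-robust over $S$ with $\delta=R(\min\{1,n\rho\})$.*

*(b) For $0<\alpha\le1$, it fails to be $(R(\rho/\alpha),\epsilon)$-robust at fewer than $\alpha n$ samples.*

*(c) If each input is perturbed separately by at most $R(\rho)$, the average loss increases by at most $\epsilon$.*

The general hypothesis also covers minima with weight decay and all models that classify $S$ correctly. Part (a) recovers the printed radius for sufficiently flat models. Indeed, the solution of $C(\delta,\kappa_S)=\epsilon$ is at most $\delta_0$, so it is valid whenever $n\rho\,(e^{DL\delta_0}-1)\le e^\epsilon-1$.

**Recovering the polynomial form.** The main argument is now complete. For a term-by-term comparison with the original, we also record a polynomial bound. It allows *soft labels*, meaning probability vectors $y$ with $\ell=-\sum_jy_j\log p_j$. For these, the loss on one sample can have an exact minimum.

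**Proposition 6.** *For all weights, every hard or soft label, and all $\xi\in B_\delta(x)$,*

$$
|\ell(f(\xi),y)-\ell(f(x),y)|\le\frac{L\delta}{r}\|\mathbf w\|_F\|\nabla_{\mathbf w}\ell\|_F+\frac{\delta^2}{2r^2}L^2\kappa_x+\frac{(DL\delta)^3}{24}. \tag{5}
$$

*For hard labels and under the hypothesis of Proposition 5, the model is $(\delta,\epsilon)$-robust over $S$ with*

$$
\delta=\left[\frac{n\rho DL}{\epsilon}+\frac Lr\sqrt{\frac{n\kappa_S}{2\epsilon}}+\frac{DL}{(24\epsilon)^{1/3}}\right]^{-1}. \tag{6}
$$

The first two terms of (5) are exactly those in Equation 5 of Walter et al. The third is their cubic term with $kmL^3$ replaced by $(Dr)^3$, so their coefficient is valid whenever $(Dr)^3\le kmL^3$. As $\kappa_S\to0$ with the other quantities fixed, (6) increases to their limit $\delta_0$, with the same replacement.

## 6 From Bounds to Examples

### 6.1 The Printed Radius Fails and the Loss Bound Is Attained

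We adapt Opazo's three-sample counterexample to $n\ge3$ samples. Let $\mathcal X$ be the closed unit disc in $\mathbb R^2$, let $k=2$, and let $\phi(x)=1+|x_1|$, so that $L=r=1$. Place one sample of class 2 at the origin and $n-1$ samples of class 1 elsewhere on the line $x_1=0$.

Take $w_1=D=\log(n-1)$ and $w_2=0$. Then $p=(1-1/n,\,1/n)$ at every sample. By (1), the gradient of the convex function $\ell_S$ vanishes, so $\mathbf w$ is a global minimum.

At the origin, $q=1-1/n$. For $\delta\le1$, moving to $\xi=(\delta,0)$ increases the loss by exactly

$$
\log(1-q+qe^{D\delta})\ge qD\delta,
$$

where the inequality is concavity of the logarithm. Thus (3) is attained, and every valid radius is $O(\epsilon)$ as $\epsilon\to0$. The solution of $C(\delta,\kappa_S)=\epsilon$ has order $\sqrt\epsilon$, and the summarized expression does not even tend to zero. Claim B fails in both forms.

In this example $n\rho=2(1+\log(n-1))\,q$. The factor $n$ in Proposition 5(a) is therefore necessary up to a logarithm.

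### 6.2 The Cubic Term Must Depend on the Weights

Let $\mathcal X=[-1,1]$ and $\phi(x)=(1,x)$, so that $L=r=1$. Take two classes with $w_1=(s,-2s)$ and $w_2=0$. Moving from $x=0$ to $\xi=1$ changes the logits from $(s,0)$ to $(-s,0)$.

For label 1, the loss increases by $s$. For the soft label $y=f(0)$, for which $\mathbf w$ is an exact minimum, it increases by $s\tanh(s/2)$. In both cases the first two terms of (5) are $O(s^2e^{-s})$ as $s\to\infty$, while the printed cubic term equals $1/6$. So the printed coefficient is false at soft-label minima, and restoring the gradient term does not make it valid for hard labels.

### 6.3 The Radius Saturates at the Margin

Suppose $\gamma=\min_S\gamma_x>0$, and flatten the model by replacing $\mathbf w$ with $s\mathbf w$, as in the experiments of Walter et al. For the scaled model,

$$
e^{-s\gamma_x}/k\le q\le\tau\le2q\le2k\,e^{-s\gamma_x}.
$$

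Hence $\log\rho=-s\gamma+O(\log s)$, while $D$ becomes $sD$. The radius in Proposition 5(a) therefore tends to $\gamma/(DL)$, the Lipschitz margin radius of the unscaled model.

For comparison, Opazo bounds the loss increase by $\|\mathbf w^\top(p-e_y)\|L\delta+(DL\delta)^2/8$. For $k>2$ this can be smaller than (3) at small $\delta$. Under scaling, however, its radius is at most $\sqrt{8\epsilon}/(sDL)$ and tends to zero.

## 7 Discussion & Conclusion

Two inequalities connect last-layer flatness to local robustness. The loss increase is controlled by the probability of the wrong classes, and at a minimum the average of that probability is controlled by sharpness. The first gives Claim A as printed. Together they give a corrected Claim B under its original hypotheses.

The guarantee for the worst sample has a limitation. A sample with $q<1/2$ has $\langle\mathbf w,\nabla_{\mathbf w}\ell\rangle<0$, so at an exact unregularized minimum some sample has $q\ge1/2$. There, Proposition 5(a) improves on the plain Lipschitz radius $\epsilon/(DL)$ by at most a factor of two, and the benefit of flatness lies in parts (b) and (c). When all margins are positive, flatness can protect every sample, as Section 6.3 shows.

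## References

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13(1):21–27, 1967.

C. Guo, G. Pleiss, Y. Sun, and K. Q. Weinberger. On calibration of modern neural networks. In *ICML*, 2017.

M. Hein and M. Andriushchenko. Formal guarantees on the robustness of a classifier against adversarial manipulation. In *NeurIPS*, 2017.

V. Opazo. When a flatness proxy is not a function: Robustness certificates and training interventions. arXiv:2609.38540, 2026.

H. Petzka, M. Kamp, L. Adilova, C. Sminchisescu, and M. Boley. Relative flatness and generalization. In *NeurIPS*, 2021.

D. Stutz, M. Hein, and B. Schiele. Relating adversarially robust generalization to flat minima. In *ICCV*, 2021.

C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, and R. Fergus. Intriguing properties of neural networks. In *ICLR*, 2014.

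Y. Tsuzuku, I. Sato, and M. Sugiyama. Lipschitz-margin training: Scalable certification of perturbation invariance for deep neural networks. In *NeurIPS*, 2018.

N. P. Walter, L. Adilova, J. Vreeken, and M. Kamp. The uncanny valley: Exploring adversarial robustness from a flatness perspective. arXiv:2405.16918, 2024.

N. P. Walter, L. Adilova, J. Vreeken, and M. Kamp. When flatness does (not) guarantee adversarial robustness. In *ICLR*, 2026. arXiv:2510.14231.

E. Wong and J. Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. In *ICML*, 2018.

D. Wu, S.-T. Xia, and Y. Wang. Adversarial weight perturbation helps robust generalization. In *NeurIPS*, 2020.

## Appendix A: Proofs of the Results

### A.1 Proof of Lemma 2

Let $c$ be a class with the largest logit. Since $\sum_jp_j^2\le p_c$, we have $1-p_c\le\tau$. Using $1-e^{-t}\le t$,

$$
q=(1-p_c)+p_c\bigl(1-e^{-(z_c-z_y)}\bigr)\le\tau+(z_c-z_y).
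$$

By (1), $\langle\mathbf w,\nabla_{\mathbf w}\ell\rangle=\sum_jp_jz_j-z_y$. Therefore

$$
z_c-z_y-\langle\mathbf w,\nabla_{\mathbf w}\ell\rangle=\sum_{j\ne c}p_j(z_c-z_j)\le\tau D\|\phi(x)\| .
$$

The two displays give the first assertion. For a correctly classified sample, take $c=y$ to get $q\le\tau\le1-p_y^2\le2q$. ∎

### A.2 Proofs of Proposition 3 and Corollary 4

Put $u=\mathbf w(\phi(\xi)-\phi(x))$. Then $u_j-u_y=\langle w_j-w_y,\phi(\xi)-\phi(x)\rangle\le DL\delta$. Since $f(\xi)_y=p_ye^{u_y}/\sum_jp_je^{u_j}$,

$$
e^{\ell(f(\xi),y)-\ell(f(x),y)}=\frac{p_y}{f(\xi)_y}=\sum_jp_je^{u_j-u_y}\le1-q+qe^{DL\delta}.
$$

This is (3). ∎

For the corollary, (1) gives $qr\le\|\nabla_{\mathbf w}\ell\|_F$. By $\log(1+t)\le t$ and (4), the right side of (3) is at most $C(\delta,\kappa_x)$. At a minimum the gradient is zero, so (4) holds. ∎

### A.3 Proof of Proposition 5

Since $\|\phi(x)\|\ge r$, we have $1+D\|\phi(x)\|\le(1+Dr)\|\phi(x)\|^2/r^2$. Averaging Lemma 2 over $S$ and using (2),

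$$
\frac1n\sum_{(x,y)\in S}q\le\rho+\langle\mathbf w,\nabla_{\mathbf w}\ell_S\rangle\le\rho. \tag{7}
$$

Thus every sample has $q\le\min\{1,n\rho\}$, and fewer than $\alpha n$ samples have $q>\rho/\alpha$. With (3), this gives (a) and (b). By (3), (7), and concavity of the logarithm, the average increase under perturbations of size at most $\delta$ is at most $\log(1+\rho(e^{DL\delta}-1))$. This equals $\epsilon$ at $\delta=R(\rho)$, which gives (c). ∎

### A.4 Proof of Proposition 6

Identify a hard label with its one-hot vector. Equations (1) and (2) hold for soft labels with $y$ in place of $e_y$. Let $u$ be as in A.2, put $b=DL\delta$, and define $\psi(t)=\log\sum_jp_je^{tu_j}$. Then $\psi(0)=0$, and the loss increase is $\psi(1)-\langle y,u\rangle$.

The first three derivatives of $\psi$ are the mean, variance, and third central moment of $u_J$ for $J\sim\operatorname{softmax}(z+tu)$. The entries of $u$ lie in an interval of length $b$. Comparing with its midpoint gives $\psi''\le b^2/4$, and so $|\psi'''|\le b\,\psi''\le b^3/4$. By (2) and $D^2\le2\|\mathbf w\|_F^2$,

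$$
\psi''(0)=\frac12\sum_{i\ne j}p_ip_j(u_i-u_j)^2\le\frac{\tau b^2}{2}\le\frac{L^2\delta^2}{r^2}\kappa_x .
$$

Taylor's theorem in one variable now gives

$$
|\ell(f(\xi),y)-\ell(f(x),y)|\le|\langle p-y,u\rangle|+\frac{L^2\delta^2}{2r^2}\kappa_x+\frac{b^3}{24}. \tag{8}
$$

Since $\|p-y\|\le\|\nabla_{\mathbf w}\ell\|_F/r$ and $\|u\|\le\|\mathbf w\|_FL\delta$, we obtain (5).

For the radius, a hard label and (7) give $|\langle p-y,u\rangle|\le qb\le n\rho b$, and also $\kappa_x\le n\kappa_S$. Let $t_1,t_2,t_3$ be the three summands in the bracket of (6), each multiplied by $\delta$. They are nonnegative and sum to one. The right side of (8) is therefore at most $\epsilon\,(t_1+t_2^2+t_3^3)\le\epsilon$. ∎
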